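# On the Exact Limit of Uniform Sensor Quantization in Linear Control Systems: Optimal Ultimate Bounds via Linear Periodic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a continuous-time linear plant can be regulated when its outputs pass through a fixed uniform quantizer with a dead zone. The plant is stabilizable and detectable, its input is unconstrained, and solutions are those of Krasovskii. Some causal controller can ultimately confine the state to a given open set, for all sufficiently small disturbances, if and only if the set contains a periodic plant trajectory that crosses the thresholds of a detectable group of sensors. In that case a *linear* time-periodic controller with periodic feedforward, of at most twice the plant order, does the job. It makes a single periodic solution globally exponentially stable, with a linear gain from disturbances and sensor noise. We deduce a formula for the infimal ultimate bound, and semidefinite programs that converge to the infimal size of a bounding ellipsoid over all controllers.

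**Keywords:** Quantization, Krasovskii solutions, performance limitations, periodic control, semidefinite programming.

## 1. Introduction

Digital sensors report only the cell of a grid in which the measured variable lies. An unstable plant cannot be held at a point inside such a cell, because small deviations grow unnoticed. Convergence to the origin is recovered if the grid can be rescaled on line [3, 16] or becomes infinitely fine near zero [8]. With a fixed uniform grid, the usual goal is convergence to a small set; see, e.g., [2, 4, 15].

Ferrante, Gouaisbaut and Tarbouriech [9] consider Krasovskii solutions of $\dot x=Ax+BK\mathrm q(x)$. They give sufficient conditions for an ellipsoid to be uniformly globally asymptotically stable (UGAS), and they shrink it by a local search on a bilinear matrix inequality. This leaves open how small the set can really be made, and what kind of controller is needed.

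In this paper we answer both questions. The closest earlier results are of two types. Optimal bounds have been obtained in discrete time, for classes of plants with assigned quantizers [18] and for dynamic input quantizers [1]. On the sensing side, Delchamps [6] showed that a quantized record carries more information than a bounded-error model suggests. Sur and Paden [19] built an observer on the instants at which thresholds are crossed. Wang, Xu and Yin [20] designed inputs that force such crossings and so reconstruct the state. These schemes process the measurement nonlinearly, and they do not determine where the state can be robustly kept.

### Contribution

Firstly, we characterize the open sets to which the state can be ultimately and robustly confined (Theorem 4.2). The necessity part covers nonlinear, time-varying and infinite-memory controllers. If $A$ is not Hurwitz, the infimal ultimate bound in any norm is

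$$R^\star=\max_{\nu}\ \min_{i:\,C_i\nu\ne0}\ \frac{\delta_i}{\gamma_i}.$$

Here $\nu$ ranges over the unstable eigenvectors, $\delta_i$ is the step of sensor $i$, and $\gamma_i$ is a Landau–Kolmogorov type constant of the plant (Corollary 4.1).

Secondly, linear controllers are enough to approach this limit. Under a generic regularity condition, we characterize the trigonometric plant trajectories that a linear periodic controller can track *exactly*, globally and exponentially (Theorem 4.1). There is no restriction on the coarseness of the quantizer or on the growth rates of the plant. In contrast, static gains and unforced time-invariant linear controllers can miss $R^\star$ by an arbitrarily large factor.

Thirdly, for the trace criterion of [9], the infimum over all controllers is the limit of semidefinite programs (Proposition 5.1). For the multi-input example of [9] it lies in $[0.25,\,0.2504]$, against $12.65$ reported there for static gains.

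To our knowledge these results are new. They concern the asymptotic behaviour of the plant state. We do not optimize transients, control effort or robustness margins, and these may be poor near the limit.

Besides threshold crossings, the construction uses dither [21], generalized holds [12], non-pathological sampling [13], and alternating phases of excitation and control [5, 17]. The new step is to let a linear controller scale the dither by its own innovation, so that the quantizer supplies all the nonlinearity required.

Section 2 collects facts on periodic trajectories, and Section 3 states the problems. Section 4 solves them. Sections 5 and 6 treat computation and examples.

**Notation.** The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $\|f\|$ is the essential supremum of $|f|$. The identity is $\mathrm I$, the imaginary unit is $j$, and $X^\dagger$ is the pseudoinverse of $X$. The $i$th row of $C$ is $C_i$, and $C_{\mathcal I}$ collects the rows indexed by $\mathcal I$. An eigenvector is *unstable* if its eigenvalue has nonnegative real part. The constant $c>0$ may change from line to line.

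## 2. Background on periodic trajectories

### 2.1 Preliminary definitions

Throughout, $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$ and $\delta_1,\dots,\delta_p>0$ are given, with $(A,B)$ stabilizable and $(A,C)$ detectable. We fix $F$ such that $A_F=A+BF$ is Hurwitz, and write $\mathcal R$ for the reachable subspace. The *thresholds* of sensor $i$ are the points of $\Theta_i=\delta_i(\mathbb Z\setminus\{0\})$.

A *trajectory* is a locally absolutely continuous $x:\mathbb R\to\mathbb R^n$ with $\dot x=Ax+Bu$ for some locally integrable $u$. For a periodic trajectory we take $u$ periodic too. Constant trajectories count as periodic.

**Definition 2.1.** A set $\mathcal I\subset\{1,\dots,p\}$ is *detecting* if $C_{\mathcal I}\nu\neq0$ for every unstable eigenvector $\nu$ of $A$. A periodic trajectory $x$ *excites* sensor $i$ if

$$\min_t C_ix(t)<\theta<\max_t C_ix(t)\quad\text{for some }\theta\in\Theta_i.$$

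It is *informative* if the sensors it excites form a detecting set.

The empty set is detecting exactly when $A$ is Hurwitz.

**Definition 2.2.** A trajectory $x$ is *regular* if it and its input are trigonometric polynomials with frequencies in $\omega\mathbb Z$ for some $\omega>0$, and:

- (R1) no two points of $\operatorname{spec}A\cup\{0\}$ differ by a nonzero integer multiple of $j\omega$;
- (R2) $C_i\dot x(t)\ne0$ whenever $C_ix(t)\in\Theta_i$.

### 2.2 Technical results

The first lemma closes an almost closed, slightly disturbed arc. Let $[w]$ be the supremum of $\int|w|$ over intervals of length one in the domain of $w$.

**Lemma 2.1.** *Let $\dot x=Ax+Bu+w$ on $[t',t'']$, with $t''-t'\ge1$. There is a trajectory $\tilde x$ of period $t''-t'$ such that*

$$\|\tilde x-x\|_{[t',t'']}\le c\big(|x(t'')-x(t')|+[w]\big),$$

*where $c$ depends only on $A_F$. If $x,u,w$ are trigonometric polynomials of that period and of degree at most $N$, so are $\tilde x$ and its input.*

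*Proof.* Let $\dot\xi=A_F\xi+w$, with

$$\xi(t')=\big(\mathrm I-e^{A_F(t''-t')}\big)^{-1}\Big(\int_{t'}^{t''}e^{A_F(t''-s)}w(s)\,ds-x(t'')+x(t')\Big).$$

Then $\xi(t'')-\xi(t')=x(t'')-x(t')$. The inverse is bounded uniformly for $t''-t'\ge1$, so $\|\xi\|$ obeys the stated bound. Take $\tilde x=x-\xi$, with input $u-F\xi$, and extend periodically. In the trigonometric case $\xi$ is the periodic response to $w$, which has degree at most $N$. ∎

**Lemma 2.2.** *An open set that contains an informative periodic trajectory contains a regular informative one.*

*Proof.* Lying in an open set and exciting a sensor both persist under small changes of the range of a periodic trajectory. We make three such changes.

First replace $(x,u)$ by a Fejér mean of high order, which is again a trajectory. It has the form

$$x=\sum_{|k|\le N}(jk\omega\mathrm I-A_F)^{-1}BV_ke^{jk\omega t},\qquad u=Fx+\sum_{|k|\le N}V_ke^{jk\omega t}.$$

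Next vary $\omega$ with the $V_k$ fixed. Condition (R1) excludes only countably many values.

Finally multiply $(x,u)$ by a number close to one. Each $C_ix$ has finitely many critical values and the thresholds are nonzero, so (R2) excludes only countably many multipliers. ∎

## 3. Problem statement

### 3.1 System description

Let $\mathrm q$ act componentwise by $\mathrm q_i(s)=\delta_i\operatorname{sign}(s)\lfloor|s|/\delta_i\rfloor$. Its Krasovskii regularization $Q$ has components $Q_i(s)=[\mathrm q_i(s^-),\mathrm q_i(s^+)]$, which are singletons off $\Theta_i$. The plant is

$$\dot x=Ax+Bu+w,\qquad y\in Q(Cx+v),\tag{3.1}$$

where the disturbance $w$ and the noise $v$ are measurable and locally bounded. The setting of [9] is $C=\mathrm I$, $u=Ky$ and $w=v=0$.

The next example shows what it can cost to rest at the origin.

**Example 3.1.** Let $C=\mathrm I$, $\delta_1=\delta_2=1$, $a\ge1$, and

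$$\dot x_1=ax_1+x_2,\qquad \dot x_2=x_1+u .$$

Close the loop with a static gain or an unforced linear time-invariant controller. Let $\lambda>1$ solve $\lambda^2=a\lambda+1$. Then $x(t)=e^{\lambda t}(1,1/\lambda)$, with zero controller state, is a bounded solution for $t\le0$.

By uniform attractivity, every compact UGAS set contains this solution, and hence also its forward continuations. Along such a continuation $x_1(0)=1$, so $\sup|x_2|<a$ would make $x_1$ diverge. Every compact UGAS set therefore has a point with $|x|\ge a$. Example 6.1 shows that the true limit is $1$ for all $a$.

To compare all designs we use a wide notion of controller.

**Definition 3.1.** A *controller* is a set $\mathcal C$ of pairs $(y,u)$ of integrable signals on intervals $[0,t]$, closed under restriction. A *solution* on $[0,t]$ is a tuple $(x,y,u,w)$ satisfying (3.1) almost everywhere with $v=0$ and $(y,u)\in\mathcal C$. A tuple on $[0,\infty)$ is a *complete solution* if all its restrictions are solutions. We require that every solution on $[0,t]$ extends to a complete solution with $w=0$ after $t$. For $t=0$ this means that such a solution starts from every state.

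Every causal map $y\mapsto u$ whose closed-loop solutions can be continued indefinitely defines a controller. Nondeterministic laws are allowed too.

**Definition 3.2.** An open set $\Omega\subset\mathbb R^n$ is *attainable* if there are a controller, a state $x_0$ and $\varepsilon>0$ with the following property. Along every complete solution with $x(0)=x_0$ and $\|w\|\le\varepsilon$, the state eventually remains in a compact subset of $\Omega$.

**Remark 3.1.** This requirement is weak: the controller may know $x_0$, and $\varepsilon$ may be arbitrarily small. Asymptotic stability of a compact set for a Krasovskii inclusion is semiglobally practically robust [11, Chapter 7]. Hence every open neighbourhood of a set rendered UGAS as in [9] is attainable, and our lower bounds apply to those designs.

At the other extreme, given a periodic trajectory $x_r$ with input $u_r$, consider the *linear periodic controller*

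$$\dot\eta=A_c(t)\eta+B_c(t)\big(y-\mathrm q(Cx_r(t))\big),\qquad u=u_r(t)+C_c(t)\eta .\tag{3.2}$$

Its matrices are bounded and piecewise continuous, and their period is a multiple of that of $x_r$. The signals $u_r$ and $\mathrm q(Cx_r)$ are fixed in advance.

The closed-loop inclusion is measurable in time and upper semicontinuous in the state, with compact convex values and affine growth. Its solutions therefore exist and can be continued indefinitely [10]. With $\eta(0)=0$, (3.2) is a controller in the sense of Definition 3.1.

**Definition 3.3.** The controller (3.2) *tracks* $x_r$ if there are $c,\mu>0$ such that, along every solution of (3.1)–(3.2), the error $\zeta=(x-x_r,\eta)$ satisfies

$$|\zeta(t)|\le ce^{-\mu(t-t_0)}|\zeta(t_0)|+c\|(w,v)\|_{[t_0,t]}\qquad\text{for all }t\ge t_0.\tag{3.3}$$

In particular, if $w=v=0$ and the periodic clock is included in the state, a single closed orbit is UGAS.

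**Problem 3.1 (Exact tracking).** Determine which regular trajectories are tracked by some controller (3.2).

**Problem 3.2 (Attainable sets).** Determine all attainable sets, and controllers that attain them.

## 4. Main results

### 4.1 Exact tracking

**Theorem 4.1.** *A regular trajectory $x_r$ is tracked by some controller (3.2) if and only if it is informative. In that case one can take $\dim\eta\le2n$.*

Small errors shift the crossing instants almost linearly, and very large errors see an almost linear quantizer. The difficulty lies in between, where the plant may cross no threshold at all. There we inject a dither proportional to an innovation that vanishes only at zero error.

The proof rests on three lemmas. In them we assume that **$(A,B,C)$ is controllable and observable, and that the regular trajectory $x_r$ excites every sensor**. The general case is reduced to this one afterwards.

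Put $r=Cx_r$, $T_0=2\pi/\omega$, $T=(n+1)T_0$ and $E=e^{AT}$. By a shift of time, assume $r_i(0)\notin\Theta_i$ for all $i$.

Each $C_i$ is nonzero, so by controllability there is $g\in\mathbb R^m$ for which none of the functions $C_i(s\mathrm I-A)^{-1}Bg$ vanishes identically. Choose integers $k_1<\dots<k_n$, larger than the degree of $x_r$, such that no $jk_l\omega$ is a zero of one of these functions. Let $D(t)$ and $U(t)$ have the columns

$$D_l(t)=\operatorname{Re}\big(e^{jk_l\omega t}(jk_l\omega\mathrm I-A)^{-1}Bg\big),\qquad U_l(t)=g\cos(k_l\omega t).$$

Then $\dot D=AD+BU$, and $D$ has period $T_0$. For $a=(z,\sigma)\in\mathbb R^n\times\mathbb R^n$, set

$$\psi_a(t)=r(t)+Ce^{At}z+CD(t)\sigma,\qquad t\in[0,T].$$

By (R1), the three terms of $\dot\psi_{a,i}$ are exponential polynomials with disjoint sets of exponents. They therefore lie in independent finite-dimensional spaces. Since $\dot r_i\not\equiv0$ and $\sigma\mapsto C_i\dot D(\cdot)\sigma$ is injective, there is $c_0>0$ with

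$$\|\dot\psi_{a,i}\|\ge c_0(1+|\sigma|)\qquad\text{for all }a\text{ and }i.\tag{4.1}$$

In particular $\psi_{a,i}$ is analytic and nonconstant, so its level sets are finite. For $s\ge0$ define

$$\Lambda(a,s)=\sum_i\int_0^T\big[\mathrm q_i(\psi_{a,i}+s)-\mathrm q_i(\psi_{a,i}-s)\big]dt .$$

Monotonicity of the $\mathrm q_i$ gives

$$y\in Q(\psi_a+f),\quad \|f\|\le s\qquad\Longrightarrow\qquad\int_0^T|y-\mathrm q(\psi_a)|\,dt\le\Lambda(a,s).\tag{4.2}$$

**Lemma 4.1.**

*(i) $\sup_a\Lambda(a,s)\to0$ as $s\to0$.*

*(ii) For every $\varepsilon>0$ there is $L$ such that $\Lambda(a,s)\le\varepsilon|a|+Ls$ for all $a$ and $s$.*

*(iii) If $z_k\to z$ and $|\sigma_k|\to\infty$, then for every piecewise $C^1$ matrix function $G$,*

$$\int_0^TG\big[\mathrm q(\psi_{(z_k,\sigma_k)})-\mathrm q(\psi_{(0,\sigma_k)})\big]dt\ \to\ \int_0^TGCe^{At}z\,dt .$$

*Proof.* We treat one sensor at a time and drop its index.

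Given any sequence $a_k$, write $\psi_k=\psi_{a_k}$ and $m_k=\|\dot\psi_k\|\ge c_0$. Along a subsequence, $\dot\psi_k/m_k$ converges in a finite-dimensional space of analytic functions to a nonzero limit. Remove small neighbourhoods of the zeros of this limit. For any $\varepsilon>0$ this leaves a finite union $\mathcal J$ of compact intervals, whose complement in $[0,T]$ has measure at most $\varepsilon$. Moreover, for some $b>0$ and all large $k$,

$$|\dot\psi_k|\ge bm_k,\qquad|\ddot\psi_k|\le m_k/b\qquad\text{on }\mathcal J.\tag{4.3}$$

It suffices to prove the limits in (i) and (iii) along such subsequences.

(i) Let $s_k\to0$, with $2s_k<\delta$. The integrand of $\Lambda(a_k,s_k)$ is at most $\delta$, and it vanishes unless $\psi_k$ is within $s_k$ of $\delta\mathbb Z$. On each interval of $\mathcal J$ the function $\psi_k$ is monotone. It comes within $s_k$ of at most $m_kT/\delta+2$ lattice points, and spends a time at most $2s_k/(bm_k)$ near each. The total time is $O(s_k)$, so $\limsup\Lambda(a_k,s_k)\le\delta\varepsilon$.

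(ii) By (R2), there are $a_0,s_0>0$ with the following property. For $|a|\le a_0$ and $s\le s_0$, the function $\psi_a$ comes within $s$ of a threshold only on finitely many fixed intervals. On each of them one threshold is involved, and $|\dot\psi_a|$ is uniformly bounded below. Hence $\Lambda(a,s)\le cs$ in this range.

By (i) we may decrease $s_0$ so that $\Lambda(a,s)\le\varepsilon a_0$ for all $a$ and all $s\le s_0$. This covers $|a|>a_0$. For $s>s_0$, use $\Lambda\le T(2s+\delta)\le T(2+\delta/s_0)s$.

(iii) Off $\delta\mathbb Z$ we have

$$\mathrm q(s)=s+S'(s)-\tfrac\delta2\operatorname{sign}(s),$$

where $S'(s)=\delta/2-s+\delta\lfloor s/\delta\rfloor$ is periodic with zero mean. Its primitive $S$ is bounded. The linear term gives the claimed limit.

For each of the two sequences in the statement, $m_k\to\infty$ by (4.1). Integration by parts and (4.3) give

$$\int_{\mathcal J}G\,S'(\psi_k)\,dt=\int_{\mathcal J}\frac{G}{\dot\psi_k}\,\frac{d}{dt}S(\psi_k)\,dt=O(1/m_k).$$

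The two sign terms differ only where $|\psi_{(0,\sigma_k)}|\le\sup_k\|Ce^{A\cdot}z_k\|$. By (4.3), this set meets $\mathcal J$ in measure $O(1/m_k)$. Outside $\mathcal J$ the sawtooth and sign terms contribute $O(\varepsilon)$. ∎

The innovation used by the controller is

$$\Xi(z)=\int_0^Te^{A^\top t}C^\top\big[\mathrm q(r+Ce^{At}z)-\mathrm q(r)\big]dt .$$

Let $\Gamma=\int_0^Te^{A^\top t}C^\top Ce^{At}dt\succ0$.

**Lemma 4.2.** *The map $\Xi$ is continuous, and $\Xi(z)-\Gamma z$ is bounded. There is $H\succ0$ with $\Xi(z)=Hz+o(|z|)$ as $z\to0$. Moreover, $\langle\Xi(z),z\rangle>0$ for all $z\neq0$.*

*Proof.* Continuity follows from (4.2) and Lemma 4.1(i). Boundedness follows from $|\mathrm q_i(s)-s|\le\delta_i$.

By (R2) and the implicit function theorem, a small $z$ moves each crossing instant $\tau\in(0,T)$ of $r_i$ by $-C_ie^{A\tau}z/\dot r_i(\tau)+o(|z|)$, and it creates no other crossing. This gives the expansion, with

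$$H=\sum_i\ \sum_{\tau:\,r_i(\tau)\in\Theta_i}\frac{\delta_i}{|\dot r_i(\tau)|}\,e^{A^\top\tau}C_i^\top C_ie^{A\tau}.$$

Suppose $z^\top Hz=0$. Each sensor has a crossing $\tau_i\in(0,T_0)$, so $C_ie^{A\tau_i}(e^{AT_0})^kz=0$ for $0\le k<n$. By the Cayley–Hamilton theorem this holds for all $k\ge0$. By (R1), the function $s\mapsto e^{sT_0}$ is injective on $\operatorname{spec}A$, and its derivative does not vanish. Hence $A$, and with it every $e^{A(t-\tau_i)}$, is a polynomial in $e^{AT_0}$. Thus $Ce^{At}z\equiv0$, and observability gives $z=0$.

Finally, let $z\ne0$. The function $s\mapsto\langle\Xi(sz),z\rangle$ is nondecreasing because each $\mathrm q_i$ is. It is positive for small $s>0$, and so also for $s=1$. ∎

We need one more weight. Let $\Pi$ be the orthogonal projector onto $\mathcal Z=\ker(e^{AT_0}-\mathrm I)$. Note that $E$ is the identity on $\mathcal Z$. Let $\Gamma_0$ be the observability Gramian on $[0,T_0]$, and put

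$$G_0(t)=(e^{AT_0}-\mathrm I)^\dagger\,\Gamma_0^{-1}e^{A^\top t}C^\top .$$

From now on $G(t)$ equals $-G_0(t)$ on $[0,T_0)$, equals $G_0(t-T_0)$ on $[T_0,2T_0)$, and is zero afterwards. Then

$$\int_0^TGCe^{At}dt=\mathrm I-\Pi,\qquad\int_0^TGf\,dt=0\ \text{ for every }T_0\text{-periodic }f.\tag{4.4}$$

The controller has state $\eta=(\eta_1,\eta_2)\in\mathbb R^{2n}$ and works in *slots* of length $T$. Write $z=x-x_r$, $\tilde u=u-u_r$ and $\tilde y=y-\mathrm q(r)$. Let $t\in[0,T]$ be the time within the slot, and let $\Gamma_c=\int_0^Te^{At}BB^\top e^{A^\top t}dt$. There are four kinds of slot, each of the form (3.2). To each we attach a *nominal map* acting on $\zeta=(z,\eta_1,\eta_2)$.

- **Read**$(M)$, for $M>0$. Set $\tilde u=0$, $\dot\eta_1=Me^{A^\top t}C^\top\tilde y$ and $\dot\eta_2=0$. The nominal map is $(Ez,\ \eta_1+M\Xi(z),\ \eta_2)$.

- **Move**$(X_1,X_2)$, for $X_1,X_2\in\mathbb R^{n\times n}$. Set $\dot\eta=0$ and $\tilde u=B^\top e^{A^\top(T-t)}\Gamma_c^{-1}(X_1\eta_1+X_2\eta_2)$. The nominal map is $(Ez+X_1\eta_1+X_2\eta_2,\ \eta_1,\ \eta_2)$.

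- **Probe.** Set $\tilde u=U(t)\eta_1$, $\dot\eta_1=0$ and $\dot\eta_2=G(t)\tilde y$. With $z'=z-D(0)\eta_1$, the nominal map is
$$\Big(Ez'+D(0)\eta_1,\ \ \eta_1,\ \ \eta_2+\int_0^TG\big[\mathrm q(\psi_{(z',\eta_1)})-\mathrm q(r)\big]dt\Big).$$

- **Erase.** Set $\tilde u=0$ and $\dot\eta=-\ell\eta$, where $\ell>0$ is chosen last. The nominal map is $(Ez,0,0)$.

For $w=v=0$ the first three nominal maps are the exact transitions over the slot. The fourth is the limit as $\ell\to\infty$.

A *program* is a finite sequence of slots, and its nominal map $\mathcal P$ is the composition of theirs. Lemma 4.1(ii) gives $\Lambda(0,s)\le Ls$. Together with (4.2), this shows that every program satisfies

$$|\mathcal P(\zeta)|\le c|\zeta|\tag{4.5}$$

for some $c$.

**Lemma 4.3.** *For every program and every $\varepsilon>0$ there are $L$ and $\ell_0$ such that the following holds for $\ell\ge\ell_0$. If a solution runs through the program from $\zeta$ to $\zeta^+$ with $\|(w,v)\|\le d$, then for every $\bar\zeta$,*

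$$|\zeta^+-\mathcal P(\bar\zeta)|\le\varepsilon|\bar\zeta|+L\big(|\zeta-\bar\zeta|+d\big).$$

*Proof.* For Move the claim follows from linearity. For Erase, use in addition $|\eta^+|\le e^{-\ell T}|\bar\zeta|+|\zeta-\bar\zeta|$.

During Read and Probe, $z(t)$ is linear in $(\zeta,w)$ and does not depend on $y$. The argument of the quantizer is therefore $\psi_a+f$, where $a$ is linear in $\bar\zeta$ and $\|f\|\le c(|\zeta-\bar\zeta|+d)$. Apply (4.2) and Lemma 4.1(ii).

Suppose two programs satisfy the claim with constants $(\varepsilon_1,L_1)$ and $(\varepsilon_2,L_2)$. The error of their concatenation is at most

$$\varepsilon_2|\mathcal P_1(\bar\zeta)|+L_2\big(\varepsilon_1|\bar\zeta|+L_1(|\zeta-\bar\zeta|+d)+d\big).$$

In view of (4.5), it suffices to choose first $\varepsilon_2$ and then $\varepsilon_1$ small. ∎

*Proof of Theorem 4.1.*

**Necessity.** Suppose that an unstable eigenvector $\nu$, with eigenvalue $\lambda$, is annihilated by all excited sensors. By (R2), the other components of $Cx_r$ stay at a positive distance from their thresholds. Scale $\nu$ so that it is small and $\operatorname{Re}\nu\ne0$. Then

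$$x=x_r+\operatorname{Re}(e^{\lambda t}\nu),\qquad \eta=0,\qquad y=\mathrm q(Cx_r)$$

is an undisturbed solution on $(-\infty,0]$. It contradicts (3.3) at $t=0$ as $t_0\to-\infty$.

**Reduction.** Let $x_r$ be informative, and discard the sensors that it does not excite. The pair $(A,C)$ remains detectable. If no sensor is left, then $A$ is Hurwitz and $u=u_r$ suffices.

Otherwise, let $\mathcal N$ be the unobservable subspace. In coordinates $(x^1,x^2,x^3)$ adapted to $\mathcal R\cap\mathcal N\subset\mathcal R\subset\mathbb R^n$,

$$A=\begin{bmatrix}A_{11}&*&*\\0&A_{22}&A_{23}\\0&0&A_{33}\end{bmatrix},\qquad B=\begin{bmatrix}*\\ \bar B\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&\bar C&\hat C\end{bmatrix}.$$

Here $A_{11}$ and $A_{33}$ are Hurwitz, and $(A_{22},\bar B,\bar C)$ is controllable and observable. Periodicity forces $x_r^3=0$. Hence $x_r^2$ is a regular trajectory of the reduced plant that excites every sensor.

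Suppose a controller tracks $x_r^2$ for the reduced plant. The full closed loop is then a cascade of three systems:

1. the stable system for $x^3$;
2. the reduced loop, with disturbance $w^2+A_{23}x^3$ and noise $v+\hat Cx^3$;
3. the stable system for $x^1-x_r^1$.

Estimates of the form (3.3) pass to cascades, as one sees by applying them on the two halves of $[t_0,t]$. We may therefore work under the assumptions of Lemmas 4.1–4.3.

**Two building blocks.** Say that a program *realizes* $f$ if its nominal map sends $(z,0,0)$ to $(f(z),0,0)$. Realizable maps are closed under composition.

For any matrix $Y$, the program Read$(1)$, Move$(-E^2Y,0)$, Erase realizes

$$f_Y(z)=E^3\big(z-Y\Xi(z)\big).$$

The program Read$(M)$, Move$(D(0),0)$, Probe, Move$(-ED(0),-E^2)$, Erase realizes

$$g_M(z)=E^3\Big(E^2z-\int_0^TG\big[\mathrm q(\psi_{(E^2z,\,M\Xi(z))})-\mathrm q(\psi_{(0,\,M\Xi(z))})\big]dt\Big).$$

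Here we used (4.4) to replace $\mathrm q(r)$ by another $T_0$-periodic signal. We claim that

$$g_M(z)\to\Pi E^2z\quad\text{as }M\to\infty,\text{ uniformly on bounded sets.}\tag{4.6}$$

Let $M_k\to\infty$ and $z_k\to z$. If $z\neq0$, then $|M_k\Xi(z_k)|\to\infty$ by Lemma 4.2. By Lemma 4.1(iii) and (4.4), the integral tends to $(\mathrm I-\Pi)E^2z$. If $z=0$, the integral is bounded by $\|G\|\sup_a\Lambda(a,c|z_k|)$, which tends to zero by Lemma 4.1(i). Since $E^3\Pi=\Pi$, in both cases $g_{M_k}(z_k)\to\Pi E^2z$. This proves (4.6).

**A contracting program.** By Lemma 4.2, $f_{H^{-1}}(z)=o(|z|)$. Fix $\rho>0$ such that $|f_{H^{-1}}(z)|\le|z|/2$ on $\rho\mathbb B$. By the same lemma, $f_{\Gamma^{-1}}$ maps $\mathbb R^n$ into a bounded set $\mathcal B$.

Take a closed ball centred at the origin that contains $\Pi E^2\mathcal B$. By Lemma 4.2 and compactness, there are $\alpha,\beta>0$ such that $\langle\Xi(z),z\rangle\ge\alpha|z|^2$ and $|\Xi(z)|\le\beta|z|$ on this ball. Put $\kappa=\alpha/\beta^2$. For $z\in\mathcal Z$ in the ball,

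$$f_{\kappa\Pi}(z)=z-\kappa\Pi\Xi(z)\in\mathcal Z,\qquad|f_{\kappa\Pi}(z)|^2\le(1-\alpha^2/\beta^2)|z|^2 .$$

Some iterate $f_{\kappa\Pi}^{N_1}$ therefore maps $\Pi E^2\mathcal B$ into $\frac\rho2\mathbb B$. By (4.6) and continuity, we can fix $M$ so large that

$$h=f_{\kappa\Pi}^{N_1}\circ g_M\circ f_{\Gamma^{-1}}$$

maps all of $\mathbb R^n$ into $\rho\mathbb B$. Also $|h(z)|\le c|z|$ by (4.5). Hence $|f_{H^{-1}}^{N_2}(h(z))|\le2^{-N_2}c|z|$ for all $z$ and $N_2$.

Take $N_2$ large and put an Erase slot in front. The resulting program satisfies $|\mathcal P(\zeta)|\le|\zeta|/4$ for all $\zeta\in\mathbb R^{3n}$.

**Conclusion.** Repeat this program periodically. Apply Lemma 4.3 with $\varepsilon=1/4$, $\bar\zeta=\zeta$ and $\ell=\ell_0$. Over each period, every solution satisfies

$$|\zeta^+|\le\tfrac12|\zeta|+Ld .$$

For $t_0\le t$ in a single slot we also have $|\zeta(t)|\le c(|\zeta(t_0)|+d)$. For $z$ this follows from linearity. For $\eta$ it then follows from (4.2) and $\Lambda(0,s)\le Ls$. The two bounds together give (3.3). ∎

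### 4.2 Attainable sets

**Theorem 4.2.** *For an open set $\Omega\subset\mathbb R^n$, the following are equivalent.*

*(a) $\Omega$ is attainable.*

*(b) $\Omega$ contains an informative periodic trajectory.*

*(c) $\Omega$ contains a periodic trajectory that is tracked by a controller (3.2) with $\dim\eta\le2n$.*

*Proof.* Lemma 2.2 and Theorem 4.1 show that (b) implies (c). Estimate (3.3) shows that (c) implies (a).

Assume (a), with data $\mathcal C$, $x_0$ and $\varepsilon$. Call a solution *legal* if $x(0)=x_0$ and $\|w\|\le\varepsilon$. The state is bounded along each complete legal solution.

**Step 1.** We construct a complete legal solution with $w(t)\to0$, such that the set $\mathcal I$ of sensors that meet a threshold at arbitrarily large times is detecting.

If $A$ is Hurwitz, any undisturbed solution from $x_0$ will do. Otherwise, list the non-detecting sets as $\mathcal I_1,\mathcal I_2,\dots$, each appearing infinitely often. We define legal solutions on intervals $[0,t_k]$, each extending the previous one, starting from $t_0=0$.

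Given the solution on $[0,t_{k-1}]$, extend it to a complete solution $(x,y,u,w)$ with $w=0$ after $t_{k-1}$. Put $s=t_{k-1}+1$. Choose a unit unstable eigenvector $\nu$ with $C_{\mathcal I_k}\nu=0$ and eigenvalue $\alpha+j\beta$, taking $\nu$ real if $\beta=0$. For $t\ge s$ let

$$w'(t)=\frac\varepsilon k\operatorname{Re}(e^{j\beta t}\nu),\qquad\xi(t)=w'(t)\int_0^{t-s}e^{\alpha\tau}d\tau,$$

and let both vanish before $s$. Then $\dot\xi=A\xi+w'$ and $C_{\mathcal I_k}\xi=0$, and $\xi$ is unbounded.

Let $t_k\ge s$ be the first time at which $C_ix$ or $C_i(x+\xi)$ lies in $\Theta_i$ for some $i\notin\mathcal I_k$. Before $t_k$ we have $Q(Cx)=Q(C(x+\xi))$, so $(x+\xi,y,u,w+w')$ is also a legal solution up to that time. Since $x+\xi$ is unbounded, $t_k$ is finite. On $[0,t_k]$, keep one of the two solutions that meets such a threshold at $t_k$.

As $t_k\to\infty$, we obtain a complete legal solution with $w(t)\to0$. If its set $\mathcal I$ were not detecting, it would equal $\mathcal I_k$ for infinitely many $k$. Some sensor outside $\mathcal I$ would then meet a threshold at arbitrarily large times, which contradicts the definition of $\mathcal I$.

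**Step 2.** We close an arc of this solution. The state eventually stays in a compact set $\mathcal S$, and $\mathcal S+2\rho\mathbb B\subset\Omega$ for some $\rho>0$.

By boundedness, each $i\in\mathcal I$ meets one fixed threshold $\theta_i\ne0$ at arbitrarily large times. Stabilizability and $w\to0$ imply that the distance from $x(t)$ to $\mathcal R$ tends to zero. Hence $C_i$ does not vanish on $\mathcal R$. There is therefore a trajectory $h_i$, supported in $[-1,1]$, with $\|h_i\|\le\rho$ and $C_ih_i(0)>0$.

Let $\bar x$ be a limit point of $x(t)$ as $t\to\infty$. Choose, in this order:

- a large $t'$ with $x(t')$ close to $\bar x$;
- times $\tau_i^\pm>t'+1$, for $i\in\mathcal I$, more than $2$ apart, with $C_ix(\tau_i^\pm)=\theta_i$;
- a time $t''$ exceeding all of these by at least $1$, with $x(t'')$ close to $\bar x$.

On $[t',t'']$ consider

$$x(t)+\sum_{i\in\mathcal I}\big[h_i(t-\tau_i^+)-h_i(t-\tau_i^-)\big].$$

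This arc has the same disturbance and endpoints as $x$, and it lies in $\mathcal S+\rho\mathbb B$. Its $i$th output takes both values $\theta_i\pm C_ih_i(0)$.

These margins do not depend on the chosen times, whereas $[w]$ and $|x(t'')-x(t')|$ can be made arbitrarily small. Lemma 2.1 thus gives a periodic trajectory in $\Omega$ that excites every sensor in $\mathcal I$. This is (b). ∎

For convex sets, the sensors can be examined one at a time. Given a norm $|\cdot|_*$ on $\mathbb R^n$, define

$$\gamma_i=\sup\{C_ix(0):\ x\text{ is a periodic trajectory and }|x(t)|_*\le1\text{ for all }t\}.$$

**Corollary 4.1.**

*(i) An open convex set $\Omega\ni0$ is attainable if and only if the following set is detecting:*

$$\{i:\ \text{some periodic trajectory }x\text{ in }\Omega\text{ has }|C_ix(0)|>\delta_i\}.$$

*(ii) Suppose that $A$ is not Hurwitz. The ball $\{|x|_*<R\}$ is attainable if and only if*

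$$R>R^\star:=\max_{\nu}\ \min_{i:\,C_i\nu\ne0}\ \frac{\delta_i}{\gamma_i},$$

*where $\nu$ ranges over the unstable eigenvectors of $A$.*

*Proof.* (i) A trajectory that excites sensor $i$ has $|C_ix|>\delta_i$ at some time, which may be shifted to zero. With Theorem 4.2, this proves necessity.

Conversely, take such a trajectory $x^i$ for each $i$ in the displayed set; if the set is empty, $x=0$ is informative. Concatenate the arcs $(1-|t|/\tau)x^i(t)$, $|t|\le\tau$. They begin and end at zero, lie in a compact subset of $\Omega$ independent of $\tau$, and solve the plant equation with $w=O(1/\tau)$. For large $\tau$, Lemma 2.1 gives a periodic trajectory in $\Omega$ that excites all these sensors.

(ii) For the ball, the set in (i) is $\{i:R\gamma_i>\delta_i\}$. It is detecting exactly when $R>R^\star$. ∎

The number $R^\star$ is finite. Indeed, unstable eigenvectors lie in the complexification of $\mathcal R$, and $\gamma_i>0$ whenever $C_i$ does not vanish on $\mathcal R$.

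**Remark 4.1.** For every controller and every initial state, there are arbitrarily small disturbances under which some solution has $\limsup_{t\to\infty}|x(t)|_*\ge R^\star$. Every larger bound is achieved by a controller (3.2).

The $\gamma_i$ do not change under state feedback. Within a feedback class, $R^\star$ therefore depends on which sensors see the unstable modes, and not on how fast these modes grow.

## 5. Numerical issues

Assume that $A$ is not Hurwitz. For $W\succeq0$, let $\mathcal E_W=\{x:xx^\top\preceq W\}$. If $W=P^{-1}$, this is the ellipsoid $x^\top Px\le1$. The design examples of [9] minimize $\operatorname{trace}P^{-1}$. The infimum of this criterion over all controllers is

$$J^\star=\inf\{\operatorname{trace}W:\ W\succ0,\ \operatorname{Int}\mathcal E_W\text{ is attainable}\}.$$

Fix a detecting set $\mathcal I$ and an integer $N\ge1$, and put $h=N^{-1/3}$. For $i\in\mathcal I$, let $(x^i,u^i)$ range over real trigonometric polynomials with frequencies $kh$, $|k|\le N$. Consider

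$$\begin{aligned}
\underset{W,\,x^i,\,u^i}{\text{minimize}}\quad&\operatorname{trace}W\\
\text{subject to}\quad&\dot x^i=Ax^i+Bu^i,\qquad C_ix^i(0)\ge\delta_i,\\
&\begin{bmatrix}1&x^i(t)^\top\\x^i(t)&W\end{bmatrix}\succeq0\qquad\text{for all }t\text{ and all }i\in\mathcal I.
\end{aligned}\tag{5.1}$$

By the matrix Fejér–Riesz theorem [7], a Hermitian trigonometric polynomial $\sum_{|k|\le N}Z_ke^{jkht}$ is positive semidefinite for all $t$ if and only if $Z_k=\sum_{a-b=k}Y_{ab}$ for some block matrix $(Y_{ab})_{a,b=0}^N\succeq0$. Thus (5.1) is a finite semidefinite program.

Let $J_N$ be the least of its values over the minimal detecting sets. If every $(A,C_i)$ is detectable, these sets are the $p$ singletons. In general there may be exponentially many.

**Proposition 5.1.** *There are $c$ and $N_0$, depending only on $A,B,C$ and the $\delta_i$, such that*

$$J^\star\le J_N\le(1+cN^{-1/3})J^\star\qquad\text{for }N\ge N_0 .$$

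*The first inequality holds for every $N$.*

*Proof.* Let $W$ be feasible and let $\varepsilon>0$. Then $\mathcal E_W\subset\operatorname{Int}\mathcal E_{W+\varepsilon\mathrm I}$. After a slight dilation of the $x^i$, Corollary 4.1(i) shows that the latter set is attainable. Hence $J^\star\le J_N$.

Conversely, let $\operatorname{Int}\mathcal E_W$ be attainable, with $R^2:=\operatorname{trace}W\le J^\star+1$. By Corollary 4.1(i) and symmetry, there is a minimal detecting set $\mathcal I$ such that each $i\in\mathcal I$ has a periodic trajectory $x$ in $\mathcal E_W\subset R\mathbb B$ with $C_ix(0)>\delta_i$. We modify this $x$ in three steps.

First insert a pause at $x(0)$ during $[-h,h]$, multiply by $\cos^2(ht/2)$ on $|t|\le\pi/h$, and extend periodically. The result lies in $\mathcal E_W$ and is within $Rh$ of $x(0)$ on $[-h,h]$. It solves the plant equation with $[w]\le cRh$.

Next take its Fejér mean of degree $N$. The kernel is nonnegative with unit mass, so the inclusion in $\mathcal E_W$ and the bound on $[w]$ are preserved. Its mass outside $|t|\le h$ is $O(1/(Nh^2))=O(h)$. Hence the value at zero is within $cRh$ of $x(0)$.

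Finally apply Lemma 2.1. This gives a trigonometric trajectory $\tilde x$ of the required form, lying in $\mathcal E_W+cRh\mathbb B$, with $C_i\tilde x(0)\ge\delta_i-cRh$.

Since $(a+b)(a+b)^\top\preceq(1+h)aa^\top+(1+1/h)bb^\top$, all these trajectories lie in $\mathcal E_{W'}$, where

$$W'=(1+h)W+2c^2R^2h\,\mathrm I .$$

For small $h$, a dilation by $1+O(h)$ restores $C_i\tilde x(0)\ge\delta_i$. Thus $J_N\le(1+O(h))\operatorname{trace}W$, uniformly in $W$. Taking the infimum over $W$ finishes the proof. ∎

## 6. Numerical examples

In all examples $C=\mathrm I$ and the norm is Euclidean, so $\gamma_i\le1$.

**Example 6.1.** In Example 3.1, both sensors see the unstable eigenvector. The trajectories

$$x_1=\omega^{-1}\sin\omega t,\qquad x_2=\cos\omega t-a\omega^{-1}\sin\omega t$$

show, as $\omega\to\infty$, that $\gamma_2=1$. Hence $R^\star=1$. Every static gain and every unforced linear time-invariant controller loses a factor of at least $a$.

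**Example 6.2.** Consider a third-order plant in companion form, with $\dot x_1=x_2$, $\dot x_2=x_3$ and the input acting on $\dot x_3$. Let $A$ be nonsingular and not Hurwitz. The eigenvectors are multiples of $(1,\lambda,\lambda^2)$, so each single sensor is detecting. The box $\{|x_i|<b_i,\ i=1,2,3\}$ is attainable if and only if

$$b_1>\delta_1,\qquad\text{or}\qquad b_3>\delta_3,\qquad\text{or}\qquad\min\{b_2,\sqrt{2b_1b_3}\}>\delta_2 .$$

This follows from Corollary 4.1(i). Constants handle the first sensor and fast sinusoids handle the third. For the second, use the inequality $\|\dot f\|^2\le2\|f\|\,\|\ddot f\|$ on $\mathbb R$ [14]. Periodic parabolic splines give equality, and their mollifications are trajectories.

**Example 6.3.** The multi-input example of [9] has all steps equal to $0.5$ and

$$A=\begin{bmatrix}-0.5&1.5&4\\4.3&6&5\\3.2&6.8&7.2\end{bmatrix},\qquad B=\begin{bmatrix}-0.7&-1.3\\0&-4.3\\0.8&-1.5\end{bmatrix}.$$

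Since $A$ is not Hurwitz, some sensor must be excited, so $J^\star\ge0.25$.

The pair $(A,C_1)$ is observable. The constant trajectories form the plane

$$-1.075x_1+13.088x_2+24.982x_3=0 .$$

Its point $\bar x$ of least norm with $\bar x_1=0.5$ has $|\bar x|^2<0.2504$. The matrix $W=\bar x\bar x^\top$ is feasible in (5.1) with $\mathcal I=\{1\}$. Hence

$$0.25\le J^\star\le0.2504 .$$

The best value reported in [9] is $12.6465$.

**Example 6.4.** The unicycle model of [9] is

$$\dot x_1=x_2,\qquad \dot x_2=-0.01x_2+u,\qquad \dot x_3=x_1,$$

with steps $(\pi/12,\,2,\,0.01)$. The third sensor is detecting, and $(0,0,0.01)$ is a constant trajectory. As in Example 6.3, we get $R^\star=0.01$ and $J^\star=10^{-4}$ exactly. The ellipsoid designed in [9] has $\operatorname{trace}P^{-1}\approx37$.

The last two comparisons are between different classes of controllers. The ellipsoids of [9] are obtained without memory and are forward invariant in the plant state. Ours bound the plant component of a globally exponentially stable orbit.

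## 7. Conclusion

For a stabilizable and detectable plant with unconstrained input, the effect of uniform sensor quantization on robust ultimate bounds has an exact description. The state must keep returning to the thresholds of a detecting set of sensors, and room for one periodic motion that crosses them is enough. A linear periodic controller with feedforward then makes such a motion globally exponentially stable for all Krasovskii solutions. The best ellipsoidal bound can be approached by semidefinite programming.

The corresponding limits under input constraints or disturbances of a prescribed size remain open, as does the exact optimum among static gains.

## References

[1] S. Azuma and T. Sugie. Optimal dynamic quantizers for discrete-valued input control. *Automatica*, 44, 2008.

[2] F. Bullo and D. Liberzon. Quantized control via locational optimization. *IEEE Trans. Automat. Control*, 51, 2006.

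[3] R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control*, 45, 2000.

[4] F. Ceragioli and C. De Persis. Discontinuous stabilization of nonlinear systems: quantized and switching controls. *Systems Control Lett.*, 56, 2007.

[5] J.-M. Coron. On the stabilization of controllable and observable systems by an output feedback law. *Math. Control Signals Systems*, 7, 1994.

[6] D. F. Delchamps. Stabilizing a linear system with quantized state feedback. *IEEE Trans. Automat. Control*, 35, 1990.

[7] B. Dumitrescu. *Positive Trigonometric Polynomials and Signal Processing Applications*. Springer, 2007.

[8] N. Elia and S. K. Mitter. Stabilization of linear systems with limited information. *IEEE Trans. Automat. Control*, 46, 2001.

[9] F. Ferrante, F. Gouaisbaut and S. Tarbouriech. On sensor quantization in linear control systems: Krasovskii solutions meet semidefinite programming. *IMA J. Math. Control Inform.*, 37:395–417, 2020. arXiv:2112.10448.

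[10] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[11] R. Goebel, R. G. Sanfelice and A. R. Teel. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[12] P. T. Kabamba. Control of linear systems using generalized sampled-data hold functions. *IEEE Trans. Automat. Control*, 32, 1987.

[13] R. E. Kalman, Y. C. Ho and K. S. Narendra. Controllability of linear dynamical systems. *Contributions to Differential Equations*, 1, 1963.

[14] A. N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *Uchen. Zap. Moskov. Gos. Univ. Mat.*, 30, 1939.

[15] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.

[16] D. Liberzon and D. Nešić. Input-to-state stabilization of linear systems with quantized state measurements. *IEEE Trans. Automat. Control*, 52, 2007.

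[17] D. Nešić and E. D. Sontag. Input-to-state stabilization of linear systems with positive outputs. *Systems Control Lett.*, 35:245–255, 1998.

[18] B. Picasso and A. Bicchi. On the stabilization of linear systems under assigned I/O quantization. *IEEE Trans. Automat. Control*, 52, 2007.

[19] J. Sur and B. E. Paden. State observer for linear time-invariant systems with quantized output. *J. Dyn. Syst. Meas. Control*, 120:423–426, 1998.

[20] L. Y. Wang, G. Xu and G. Yin. State reconstruction for linear time-invariant systems with binary-valued output observations. *Systems Control Lett.*, 57, 2008.

[21] G. Zames and N. A. Shneydor. Dither in nonlinear systems. *IEEE Trans. Automat. Control*, 21, 1976.
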